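\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lo}{\mathrm{lo}}

\begin{document}
\title{Constant-Round Near-Optimal Scheduling of Deadline-Constrained
Traffic over Independently Fading Channels on Bounded-Degree Perfect Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When channels change in every slot and packets expire after one slot, a
schedule must be found afresh in a short contention phase. Fast-CSMA does
this optimally in a fully-connected network. On general conflict graphs,
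the known near-optimal methods need a contention phase that grows with
the number of links $N$.

We show that this growth is unnecessary on every perfect conflict graph of
bounded degree, provided that arrivals and channels are independent across
links and i.i.d.\ over slots. A distributed algorithm, Table-CSMA, meets
all long-run drop rate requirements strictly inside a $1-\epsilon$ fraction
of the maximal satisfiable region. Its number of message rounds per slot
depends only on $\epsilon$ and the degree, although our bound on this
number is very large. The result still holds when each vertex is a
fully-connected cell of any size. It also holds for all sparse packing
constraints whose linear relaxation is integral. Some assumption on the
topology is necessary: there are bounded-degree conflict graphs with
independent ON-OFF channels on which near-optimality takes $\Omega(\log N)$
rounds, even with unlimited memory and preprocessing.
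\end{abstract}

\section{Introduction}

A wireless scheduler that carries real-time traffic has little time to act
on what it observes. A good channel may be gone in the next slot, and so
may the packet that could have used it. Only nearby links can be consulted
in that time, whereas the best schedule may depend on the whole network.
We ask how much of the satisfiable traffic is lost for this reason.

Drop rate requirements under hard deadlines are well understood for
centralized control (e.g., \cite{hbk}). For static channels, Carrier Sense
Multiple Access (CSMA) algorithms are distributed and throughput-optimal
\cite{jw,qcsma,jssw}, but they improve one schedule over many slots. Li and
Eryilmaz \cite{le12,le13} pointed out that deadlines and fading leave no
time for this. Their Fast-CSMA settles each slot by a single race, and is
optimal on fully-connected networks with independent fading.

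Later work on larger topologies has not combined near-optimality with a
contention time independent of the network size. The frame-based CSMA of
\cite{llsy} is asymptotically optimal for periodic traffic. Channel-aware
CSMA \cite{ysy} attains the whole capacity region when back-off is faster
than fading by a factor that grows with the network. With limited back-off
rates, its guarantee depends on the chromatic number, and is $1/2$ for
bipartite graphs. Greedy scheduling \cite{joo} secures a
topology-dependent fraction. The constant-time race in \cite{tg}, which
allows more general traffic than we do, secures about $1/(\Delta+1)$ at
maximum degree $\Delta$.

The underlying task is to approximate a maximum weight independent set
locally. A $1-\epsilon$ fraction can be found in $O(\epsilon^{-1}\log N)$
rounds on any graph by cutting it into clusters of low diameter
\cite{ls,fhss}. Without preprocessing, logarithmic time is needed already
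for the complementary vertex cover problem on bounded-degree bipartite
graphs \cite{gs}. Constant time is possible for fractional solutions of
sparse packing programs \cite{kmw}. For integral solutions it is possible
in special cases, each with its own method: augmenting paths for matchings
\cite{no}, random clustering for planar graphs \cite{chw}, and rounding at
a shared random threshold when a bipartition is known. Recently,
\cite{cdg} gave constant-round approximations for matching, vertex cover
and dominating set on a known graph with independent random edges, with
ratios that do not tend to one. For bounded-degree perfect graphs as a
class, the best earlier bound that we know is the general logarithmic one.

We keep the traffic and fading model of \cite{le12}, with one-slot deadlines
and independent links, and allow messages between neighbors. Our
contributions are as follows.

$\bullet$ In Section~\ref{sec:region}, we describe the requirements that
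can be met with $T$ rounds of communication per slot. In
Section~\ref{sec:alg}, we give a Table-CSMA (TCSMA) algorithm that meets all
requirements strictly inside this region, on any topology. Its Markov Chain
runs on \emph{decision tables} instead of schedules, so it does not have to
follow the fading.

$\bullet$ In Theorems~\ref{thm:weight} and~\ref{thm:main}, our main results,
we prove that a value of $T$ independent of $N$ and of all distributions
gives a $1-\epsilon$ fraction of the maximal satisfiable region. This holds
for bounded-degree perfect graphs, for networks of cells arranged along
such graphs, and for sparse packing constraints with an integral relaxation.

$\bullet$ In Section~\ref{sec:lower}, we show that general bounded-degree
graphs need $\Omega(\log N)$ rounds for some fixed $\epsilon>0$, even under
independent fading and with arbitrary preprocessing.

\section{System Model}

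There are $N$ links. In slot $t$, link $l$ receives
$A_l[t]\in\{0,\dots,A_{\max}\}$ packets, with mean $\lambda_l$, and its
channel can carry $C_l[t]\in\{0,1,\dots\}$ packets. The pairs
$(A_l[t],C_l[t])$ are independent across links and i.i.d.\ over slots.
Link $l$ sees its own pair at the start of the slot. We call
$D_l[t]=\min\{A_l[t],C_l[t]\}$ its \emph{demand}. It delivers $D_l[t]S_l[t]$
packets, where $S_l[t]\in\{0,1\}$ is its transmission decision, and drops
the rest. It may drop at most a fraction $\rho_l$ of its packets in the
long run, that is,
\begin{equation}\label{eq:req}
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\bE\big[D_l[t]S_l[t]\big]
\ \ge\ \nu_l:=(1-\rho_l)\lambda_l\qquad\text{for all }l.
\end{equation}

In every slot, the schedule must belong to
\[
\cS=\{s\in\{0,1\}^N:\ a_j\cdot s\le b_j\text{ for all }j\},
\]
where the $a_j$ are nonzero vectors of nonnegative integers and the $b_j$
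are positive integers. We assume that each link can transmit alone. Two
links are \emph{neighbors} if they occur in a common constraint, and
$\cN_r(l)$ is the set of links within $r$ hops of $l$. For a conflict graph,
the constraints say that each maximal clique has at most one active link.

\begin{definition}
A network is \emph{$K$-integral} if all row and column sums of the matrix
$(a_{jl})$ are at most $K$, and the polytope
$P=\{x\in[0,1]^N: a_j\cdot x\le b_j\text{ for all }j\}$ is the convex hull
of $\cS$.
\end{definition}

A graph is \emph{perfect} if, in each induced subgraph, the chromatic number
equals the clique number. Examples are bipartite, chordal and comparability
graphs, and line graphs of bipartite graphs. The independent set polytope
of a perfect graph is described by its clique and nonnegativity
inequalities \cite{chvatal}. Hence a perfect conflict graph of maximum
degree $\Delta$ is $2^\Delta$-integral.

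A \emph{$\Delta$-perfect cellular network} is a conflict graph obtained from
a perfect graph of maximum degree at most $\Delta$ by replacing each vertex
with a nonempty cell of links. Two links conflict if their cells are equal
or adjacent. The network of \cite{le12} is a single cell.

In one \emph{round}, each link can send a message of unrestricted length to
its neighbors. We count rounds separately from data transmission.

\begin{definition}
A policy is \emph{$T$-local} if $S_l[t]$ is a function of
$(A_k[t],C_k[t])_{k\in\cN_T(l)}$ and of common side information that is
independent of the arrivals and channels of slot $t$.
\end{definition}

The side information may include the topology, the statistics, the past of
the entire network and random bits. Thus every algorithm that uses $T$
rounds between observing the channels and transmitting is $T$-local.

\section{TCSMA Algorithm for Near-Optimality}

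We first identify what $T$-local policies can achieve. We then give an
algorithm that achieves it, and compare it with centralized scheduling.

\subsection{Satisfiable Regions}\label{sec:region}

A \emph{table} for link $l$ is a map
$\theta_l:\{0,\dots,A_{\max}\}^{\cN_T(l)}\to\{0,1\}$. A profile
$\theta=(\theta_l)_l$ is \emph{valid} if its decisions form a schedule in
$\cS$ for every demand vector. Put
\[
r_l(\theta_l)=\bE\big[D_l\,\theta_l\big((D_k)_{k\in\cN_T(l)}\big)\big],
\qquad
\Lambda_T=\operatorname{conv}\{r(\theta):\theta\text{ is valid}\}.
\]
The \emph{maximal satisfiable region} $\Lambda$ is defined in the same way,
with tables that read all $N$ demands. Replacing a table by the zero table
preserves validity. So both regions are polytopes that are closed downwards
in $\bR_+^N$. For $q\in\bR_+^N$,
\begin{equation}\label{eq:support}
\max_{r\in\Lambda}q\cdot r=\bE\max_{s\in\cS}\sum_l q_lD_ls_l .
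\end{equation}
We say that $\nu$ is \emph{strictly inside} a region if some point of the
region exceeds $\nu$ in every coordinate.

\begin{lemma}\label{lem:nec}
If a $T$-local policy satisfies \eqref{eq:req}, then $\nu\in\Lambda_T$. If a
centralized policy satisfies \eqref{eq:req}, then $\nu\in\Lambda$.
\end{lemma}
\begin{IEEEproof}
Represent $(A_l[t],C_l[t])$ as a function of $D_l[t]$ and an independent
seed. Given the seeds and the side information, the demands keep their law
and the decisions form a valid profile. (Let a table return $0$ if it reads
a demand of probability zero.) So the expected service in each slot lies in
the region. The region is closed, convex and closed downwards, and the
claim follows.
\end{IEEEproof}

\subsection{TCSMA Algorithm}\label{sec:alg}

Validity can be checked one constraint at a time, and does not depend on
the current channels. Choosing tables is therefore a static problem, to
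which slow CSMA dynamics can be applied. Optimizing over maps from
observations to actions is an idea used in \cite{neely}. Our parallel update
follows \cite{qcsma}, and our epochs and step sizes follow \cite{jssw}.

\begin{definition}[TCSMA Algorithm]
Time is divided into epochs $k=1,2,\dots$ of $n_k=\lceil e^{\sqrt k}\rceil$
slots. Link $l$ holds a table $\theta_l$, a virtual queue $X_l$ and an
estimate $\hat r_l(\cdot)$, all initially zero. In each slot:
\begin{enumerate}
\item The links forward their demands for $T$ rounds. Each link then
transmits if its table returns $1$.
\item Each link tosses a fair coin and tells its neighbors the outcome. A
link with heads whose neighbors all have tails redraws its table and
announces it. Among the tables that keep the profile valid, it picks
$\theta_l$ with probability proportional to $\exp(X_l\hat r_l(\theta_l))$.
\end{enumerate}
At the end of epoch $k$, let $g_l(k)$ be the average of
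$(1-\rho_l)A_l[t]-D_l[t]S_l[t]$ over the epoch. Link $l$ sets
$X_l\leftarrow(X_l+g_l(k)/k)^+$. It also sets $\hat r_l$ to the empirical
version of $r_l$, computed from the demands that it saw in the epoch.
\end{definition}

\textit{Remarks}: (1) TCSMA uses $T+2$ rounds per slot, and its schedule is
always feasible.

\noindent(2) A link needs to know only $\rho_l$, $A_{\max}$, $T$, its own
constraints and the names of nearby links. It needs neither $N$, nor any
distribution, nor shared randomness.

\begin{lemma}\label{lem:alg}
On any network, TCSMA satisfies \eqref{eq:req} whenever $\nu$ is strictly
inside $\Lambda_T$.
\end{lemma}
\begin{IEEEproof}
In this proof only, constants may depend on the whole network. Let
\[
F(X)=\log\sum_{\theta\text{ valid}}e^{X\cdot r(\theta)}-X\cdot\nu,
\qquad \pi_X(\theta)\propto e^{X\cdot r(\theta)}.
\]
The function $F$ is convex, and $\nabla F(X)=\bE_{\pi_X}r-\nu$. By assumption,
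$F(X)\ge\delta\|X\|_1$ on $\bR_+^N$ for some $\delta>0$. So $F$ has a minimizer on
$\bR_+^N$, and $\nabla F\ge0$ at every minimizer.

Let $X(k)$ be the queue vector during epoch $k$. Then
$\|X(k)\|=O(\log(k+1))$. Links that update together share no constraint.
Hence, given the past, the profile in epoch $k$ is a Markov Chain with
stationary law $\hat\pi\propto e^{X(k)\cdot\hat r}$, and it is independent of
the arrivals and channels of that epoch. From any state, it is at the zero
profile $N$ steps later with probability at least $ck^{-C}$. By Doeblin's
bound, $g(k)$ differs from $\nu-\bE_{\hat\pi}r$ by $O(k^{C}n_k^{-1/2})$ in mean.
There are finitely many tables, so $\bE\max|\hat r-r|=O(n_{k-1}^{-1/2})$. The
total variation distance between $\hat\pi$ and $\pi_{X(k)}$ is thus
$O(n_{k-1}^{-1/2}\log k)$ in mean. It follows that
\[
g(k)=-\nabla F(X(k))+e(k),\qquad\sum_k\|e(k)\|<\infty\quad\text{almost surely.}
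\]
For every minimizer $X^*$, convexity now gives
\[
\|X(k+1)-X^*\|^2\le\|X(k)-X^*\|^2-\tfrac2k\big(F(X(k))-F(X^*)\big)
+O(\|e(k)\|+k^{-2}).
\]
So $\|X(k)-X^*\|$ converges for every minimizer, and
$\sum_k(F(X(k))-F(X^*))/k<\infty$. The second fact gives a subsequence that
tends to a minimizer, and the first makes the whole sequence tend to it.
Therefore $\limsup_kg_l(k)\le0$ almost surely. Since
$n_k/\sum_{i<k}n_i\to0$, the same holds for the running average over slots.
Fatou's lemma gives \eqref{eq:req}.
\end{IEEEproof}

The real difficulty is to compare $\Lambda_T$ with $\Lambda$. It is resolved
by the following statement about random weights.

\begin{theorem}\label{thm:weight}
For every $K\ge1$ and $\epsilon\in(0,1)$, there is an integer
$T=T(K,\epsilon)\ge1$ with the following property. In any $K$-integral network,
let $w_1,\dots,w_N$ be independent nonnegative random variables with finite
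means. Then there is a map $s:\bR_+^N\to\cS$, which may depend on the network
and on the laws of the weights, such that $s_l(w)$ depends only on the
weights in $\cN_T(l)$ and
\[
\bE[w\cdot s(w)]\ge(1-\epsilon)\,\bE\max_{s'\in\cS}w\cdot s'.
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~II, consider a $K$-integral network with
$T=T(K,\epsilon)$, or a $\Delta$-perfect cellular network with
$T=T(2^\Delta,\epsilon)$. Then $(1-\epsilon)\Lambda\subseteq\Lambda_T$, and TCSMA
satisfies \eqref{eq:req} for every $\nu$ strictly inside $(1-\epsilon)\Lambda$.
\end{theorem}
\begin{IEEEproof}
Fix $q\ge0$ and put $w_l=q_lD_l$. In the first case, apply
Theorem~\ref{thm:weight}. In the second case, apply it to the graph of
cells, where the weight of a cell is the largest weight of its links. These
weights are independent. A selected cell gives the slot to its heaviest
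link, with ties broken by index. In both cases, \eqref{eq:support} yields
$\max_{\Lambda_T}q\cdot r\ge(1-\epsilon)\max_\Lambda q\cdot r$. A nonnegative
point outside $\Lambda_T$ can be separated from it by some $q\ge0$, so the
inclusion follows. Lemma~\ref{lem:alg} gives the last claim.
\end{IEEEproof}

\textit{Remarks}: (1) The proof uses no structure theory of perfect graphs.
It starts from a fractional local rule and perturbs the weights at random.
If the optimal schedule then fluctuates in many directions, the rule can be
improved by a fixed amount. This can happen only a bounded number of times.
Otherwise the fluctuations are close to a subspace of small dimension, and
we show that the choice within it can be settled by information fixed
before the weights are drawn.

\noindent(2) The bound on $T$ given by the proof is of tower type. Also, we
claim no bound on the time that the tables need to become good. The theorem
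concerns the overhead in each slot and the long-run drop rates.

\section{A Lower Bound for General Topologies}\label{sec:lower}

Independent fading and bounded degree alone do not suffice. The proof uses
the overlap gap method of \cite{gsud,gjw}.

\begin{theorem}\label{thm:lower}
There are constants $\Delta_0,\epsilon_0,c_0>0$ and arbitrarily large conflict
graphs of maximum degree at most $\Delta_0$, with one arrival per link per
slot and independent ON-OFF channels, such that
$(1-\epsilon_0)\Lambda\not\subseteq\Lambda_T$ for all $T\le c_0\log N$.
\end{theorem}
\begin{IEEEproof}
Write $|\cdot|$ for Hamming weight. Expander codes \cite{ss} provide a
constant $\delta_0>0$ and, for arbitrarily large $n$, a matrix $H$ over
$\mathbb F_2$ with $n$ columns and $m\le n/2$ nonzero rows, such that row and
column weights are bounded and
\begin{equation}\label{eq:exp}
|Hz|\ge|z|\qquad\text{whenever }|z|\le\delta_0n.
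\end{equation}
For each coordinate $i$ and each $b\in\{0,1\}$, create a \emph{bit link}
$(i,b)$. It asserts that $z_i=b$, and it is ON with probability $1/2$. For
each row and each even-parity assignment to the support of that row, create
a \emph{check link}. It asserts that assignment, and it is always ON. Two
links conflict if they assert different values for some coordinate. The
degree is bounded, and $N=\Theta(n)$. Let $q$ equal $1$ on bit links and
$Q=\max\{100,8/\delta_0\}$ on check links.

The code $\ker H$ has at least $n/2$ free coordinates. On each of them, set
$z_i=1$ if $(i,1)$ is ON and $z_i=0$ otherwise. Complete $z$ to a codeword
and schedule all links that agree with it. The scheduled bit link is ON
with probability $3/4$ on free coordinates and $1/2$ on the others. Hence
$\max_\Lambda q\cdot r\ge Qm+5n/8$.

Suppose that a valid profile has $q\cdot r\ge Qm+9n/16$. Let $u(D)$ count the
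rows with no scheduled check link. Then $\bE u\le n/Q$. Let $z_i(D)$ be the
value asserted for coordinate $i$ by the scheduled links, or $0$ if there is
none. Then $|Hz(D)|\le u(D)$. If $c_0$ is small and $n$ is large, changing one
channel changes $u$ by at most $n^{1/4}$, and changes $z$ in at most $n^{1/4}$
coordinates. McDiarmid's inequality gives
$\Pr\{u>2n/Q\}\le e^{-\sqrt n/Q^2}$.

Turn $D$ into an independent copy $D'$ by replacing the $2n$ random channels
one at a time. Each intermediate vector has the law of $D$. So, with
probability $1-o(1)$, we have $u\le2n/Q$ throughout. By \eqref{eq:exp}, the
distance of the current $z$ from $z(D)$ then never lies in
$(4n/Q,\delta_0n]$. It starts at zero and cannot jump over this interval.
Thus $\bE|z(D)-z(D')|\le4n/Q+o(n)$, and the expected weight from bit links is
at most
\[
\bE\sum_iD_{(i,z_i(D))}\le\bE\sum_iD_{(i,z_i(D'))}+\frac{4n}Q+o(n)
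=\frac n2+\frac{4n}Q+o(n)<\frac{9n}{16}.
\]
Check links contribute at most $Qm$, which is a contradiction. The theorem
follows with $\epsilon_0=1/(8Q+10)$.
\end{IEEEproof}

By Lemma~\ref{lem:nec}, this bound applies to all $T$-local policies. Its
order matches the clustering bound mentioned in the Introduction.

\section{Conclusions}

For one-slot deadlines and independent fading, a constant number of rounds
gives nearly the whole satisfiable region whenever the interference
constraints are sparse and have an integral relaxation. This covers all
bounded-degree perfect graphs, with cells of any size. On general
bounded-degree graphs, logarithmically many rounds can be necessary. It
remains open whether $T$ can be made polynomial in $1/\epsilon$, whether the
bound on the degree can be removed, and whether the result holds under
arbitrarily correlated fading.

\section*{Appendix\\Proof of Theorem~\ref{thm:weight}}

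Most of the work goes into the following additive version.

\begin{lemma}\label{lem:add}
For every $K$ and $\eta\in(0,1)$, there is $T$ with the following property. In
any $K$-integral network with independent weights $w_l\in[0,1]$, there is a
map $s$ into $\cS$ such that $s_l$ depends only on the weights in $\cN_T(l)$
and $\bE[w\cdot s(w)]\ge\bE\max_{s'\in\cS}w\cdot s'-\eta N$.
\end{lemma}

Parts A--E prove this lemma, and Part F deduces the theorem. Several
ingredients have precedents. Filling in unseen inputs from an independent
sample is used in stochastic matching \cite{bdh}. Gaussian steps inside a
polytope come from \cite{lm}. Removing the directions of large variance at
a small cost in entropy is in the spirit of \cite{eldan}. Starting from a
stationary sample and bringing in the real input as fresh randomness
resembles stationary contention resolution \cite{ann}. The stability of
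Langevin dynamics over bounded times is used for lower bounds in \cite{gjw}.

\subsection*{A. Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix. The symbols $C,C_0,C_1,\dots$ denote constants that depend only
on $K$. Each link has fewer than $K^2$ neighbors, and we may assume that
$b_j\le K$. Put
\[
V(y)=\max_{x\in P}y\cdot x=\max_{s\in\cS}y\cdot s,\qquad
\psi(x)=\sum_lx_l(1-x_l).
\]
List the inequalities of $P$, including $0\le x_l\le1$, as $e_i(x)\ge0$. There
are at most $(K+2)N$ of them, and each affine function $e_i$ maps $P$ into
$[0,K]$.

\emph{Repair.} For $y\in\bR^N$, let $\hat y$ be $y$ clipped to $[0,1]^N$, and set
\[
R_l(y)=\Big(\hat y_l-\sum_{j:\,a_{jl}>0}(a_j\cdot\hat y-b_j)^+\Big)^+.
\]
If $\hat y$ violates a constraint, then either all links of that constraint
are set to zero, or one of them is lowered by at least the excess. So
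$R(y)\in P$. The map $R$ fixes every point of $P$ and sends $\{0,1\}^N$ into
$\cS$. Each $R_l$ is a $C$-Lipschitz function of the coordinates in $\cN_1(l)$.
Hence $R$ is $C_0$-Lipschitz in both $\ell_1$ and $\ell_2$, for some $C_0\ge1$.
With $u^-=\max\{-u,0\}$, the formula also gives
\begin{equation}\label{eq:repair}
\|R(y)-y\|_1+\|R(y)-y\|^2\le C\sum_i\big(e_i(y)^-+(e_i(y)^-)^2\big).
\end{equation}

\emph{Gaussian inputs.} Give each link a standard Gaussian vector
$Z_l\in\bR^d$, independently. The dimension $d$ will grow during the proof.
Represent $w_l=\phi_l(Z_{l,1})$, where $\phi_l:\bR\to[0,1]$ is nondecreasing. Then
$\int|\phi_l(z+u)-\phi_l(z)|\,dz\le|u|$. So convolving $\phi_l$ with a Gaussian
density of standard deviation $\eta/8$ changes $w_l$ by at most $\eta/8$ in mean
absolute value. It also bounds the first two derivatives of $\phi_l$ in terms
of $\eta$. Until the end of Part E, $w$ denotes these smoothed weights.

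For a vector- or matrix-valued function $F$ of $Z$, let
$\cE(F)=\bE\|\nabla F\|^2$ be the expected sum of squares of all its partial
derivatives. Let $Z'$ be an independent copy of $Z$, and put
$Z^t=e^{-t}Z+\sqrt{1-e^{-2t}}Z'$ and $\cT_tF(Z)=\bE[F(Z^t)\mid Z]$. We use the
following standard facts (see, e.g., \cite{bgl}).
\begin{itemize}
\item[(G1)] $\bE\|\cT_tF-F\|^2\le\bE\|F(Z^t)-F(Z)\|^2\le2t\,\cE(F)$ and
$\cE(\cT_tF)\le\bE\|F\|^2/t$. These follow from the Hermite expansion.
\item[(G2)] Resampling a set of Gaussian coordinates changes $F$, in mean
square, by at most twice the part of $\cE(F)$ due to those coordinates. This
is the Poincar\'e inequality.
\item[(G3)] Applying an $\ell$-Lipschitz map to $F$ multiplies $\cE(F)$ by at
most $\ell^2$. An $\ell$-Lipschitz map into $\bR^N$ has $\cE\le\ell^2N$.
\end{itemize}

A \emph{rule} is a map $x:\bR^{dN}\to P$. It is \emph{$L$-stable} if $d\le L$ and
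$\cE(x)\le LN$. It is \emph{$L$-smooth} if $d\le L$, each $x_l$ depends only on
the Gaussians in $\cN_L(l)$, and the first and second partial derivatives of
each $x_l$ are bounded by $L$. For $\alpha\ge0$, define
\[
J_\alpha(x)=\frac1N\bE[w\cdot x-\alpha\psi(x)],\qquad J^*=\frac1N\bE V(w).
\]

\subsection*{B. From Stable Rules to Local Rules}

\begin{lemma}\label{lem:loc}
Given $K,L,\alpha$ and $\gamma>0$, there is $L'$ such that, for every $L$-stable
rule $x$, some $L'$-smooth rule $x'$ has $J_\alpha(x')\ge J_\alpha(x)-\gamma$.
\end{lemma}
\begin{IEEEproof}
For a set $\mathcal A$ of links, let $Z[\mathcal A]$ agree with $Z$ on
$\mathcal A$ and with $Z'$ elsewhere. Let $\cE_k(r)$ be the part of $\cE(x_k)$ due
to the Gaussians in $\cN_{r+2}(k)\setminus\cN_r(k)$. Then
$\sum_{r\ge0}\sum_k\cE_k(r)\le2LN$. So, for any $r_0$, some $r<r_0$ has
$\sum_k\cE_k(r)\le2LN/r_0$. For this $r$, put
\[
y_k=x_k(Z[\cN_r(k)]),\qquad x^{(l)}=x(Z[\cN_{r+1}(l)])\in P.
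\]
If $k\in\cN_1(l)$, then $\cN_r(k)\subseteq\cN_{r+1}(l)\subseteq\cN_{r+2}(k)$, and
(G2) gives $\bE(y_k-x^{(l)}_k)^2\le2\cE_k(r)$. Since $R_l(x^{(l)})=x^{(l)}_l$, we
obtain
\[
\sum_l\bE\big(R_l(y)-x^{(l)}_l\big)^2\le CLN/r_0.
\]
The pair $(w_l,x^{(l)}_l)$ has the same law as $(w_l,x_l)$. The function
$u\mapsto w_lu-\alpha u(1-u)$ is $(1+\alpha)$-Lipschitz on $[0,1]$. Hence, on
average over $Z'$, the rule $R(y)$ has score $J_\alpha$ at least
$J_\alpha(x)-(1+\alpha)\sqrt{CL/r_0}$.

For fixed $Z'$, let $x'=\cT_t[R(y)]$, where the smoothing acts on $Z$. It takes
values in $P$ by convexity, and $x'_l$ depends only on $\cN_{r+1}(l)$. Its first
two derivatives are bounded in terms of $t$, because $R_l\in[0,1]$. On average
over $Z'$, we have $\cE(R(y))\le C_0^2LN$. By (G1), smoothing lowers the average
score by at most $(1+\alpha)C_0\sqrt{2tL}$. Take $r_0$ large and $t$ small, and
fix a value of $Z'$ whose score is at least the average.
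\end{IEEEproof}

\subsection*{C. Fluctuations in Many Directions}

We now fix parameters that depend only on $K$ and $\eta$:
\[
\alpha_0=2C_0,\quad\kappa=\frac\eta{16},\quad
\beta=\Big(\frac\eta{28\alpha_0}\Big)^2,\quad
n_0=\Big\lceil\frac{16C_1}{\kappa\beta}\Big\rceil,\quad
\sigma=\frac{\kappa\beta\,4^{-n_0}}{32}.
\]
Here $C_1$ is the constant in \eqref{eq:scales} below.

Let $x$ be an $L$-smooth rule. We call a quantity \emph{size-free} if it
depends only on $K$, $\eta$ and $L$. Put $\xi(Z)=w+\kappa(2x-\one)$. Then
$\|\xi\|_\infty\le2$, and for every $z\in\bR^N$,
\begin{equation}\label{eq:expand}
[w\cdot z-\kappa\psi(z)]-[w\cdot x-\kappa\psi(x)]
=\xi\cdot(z-x)+\kappa\|z-x\|^2.
\end{equation}
Let $g\in\bR^N$ be a new standard Gaussian vector, and put
$\Xi(Z,g)=\xi(Z)+\sigma g$. The Jacobian of $\Xi$ has bounded entries, with
boundedly many nonzero entries in each row and column. The same is true of
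the Hessian of $v\cdot\Xi$ when $\|v\|_\infty\le1$. So there is a size-free
$L_1\ge1$ such that
\begin{equation}\label{eq:lip}
\Xi\text{ and }\nabla(v\cdot\Xi)\text{ are $L_1$-Lipschitz for every fixed $v$
with }\|v\|_\infty\le1.
\end{equation}
Define the size-free numbers
\[
m=\frac\kappa{2L_1^2},\qquad\delta=\frac{m\sigma\sqrt\beta}4,\qquad
\tau=\frac{\sigma\delta}2,\qquad B=\frac{2\log(1+2/\sqrt\beta)}{\delta^2}.
\]
Let $I=I(Z,g)\in\cS$ maximize $\Xi(Z,g)\cdot s$, with ties broken in a fixed
order. By integrality, $I$ is also a maximizer over $P$. Let $\mu(Z)$ and
$\Sigma(Z)$ be the mean and covariance matrix of $I$ given $Z$. Note that
$\mu\in P$ and $\tr\Sigma\le N$. Let $\Sigma_\lo$ be obtained from $\Sigma$ by
replacing all eigenvalues larger than $B$ with zero.

\begin{lemma}\label{lem:spread}
If $\bE\tr\Sigma_\lo\ge\beta N$, then there is an $L'$-stable rule $x'$, with $L'$
size-free, such that $J_\kappa(x')\ge J_\kappa(x)+2\sigma$.
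\end{lemma}
\begin{IEEEproof}
Put $t=\sigma^2/(2L_1^2)$, $\bar\mu=\cT_t\mu$ and $\bar\Sigma=\cT_t\Sigma_\lo$. Let
$M=h(\bar\Sigma)$, where $h(u)=\min\{\sqrt u,\,u\sqrt{2/\beta}\}$. Since
$u-\beta/2\le h(u)^2\le u$, we have
\[
M^2\preceq\bar\Sigma,\qquad\bE\tr M^2\ge\beta N/2.
\]
With a new standard Gaussian vector $g'\in\bR^N$, define
\[
y=\bar\mu+\zeta Mg',\qquad x'=R(y),
\]
where $\zeta\in\{2^{-1},\dots,2^{-n_0}\}$ is chosen below. This is a rule with
$d+1$ Gaussians per link.

\emph{Stability.} We have $\|\Sigma_\lo\|^2\le BN$, so (G1) gives
$\cE(\bar\mu)\le N/t$ and $\cE(\bar\Sigma)\le BN/t$. For symmetric matrices $U,U'$
with eigenpairs $(u_i,v_i)$ and $(u'_j,v'_j)$,
\[
\|h(U)-h(U')\|^2=\sum_{i,j}\big(h(u_i)-h(u'_j)\big)^2(v_i\cdot v'_j)^2.
\]
Thus $h$ is $\sqrt{2/\beta}$-Lipschitz on positive semidefinite matrices, as it
is on numbers. Hence $\cE(Mg')=\cE(M)+\bE\|M\|^2\le2BN/(\beta t)+N$. By (G3),
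$x'$ is $L'$-stable for a size-free $L'$.

\emph{Cost of repair.} Since $e_i(I)\in[0,K]$, its variance given $Z$ is at most
$Ke_i(\mu)$. This inequality is affine in $(\mu,\Sigma)$. It therefore survives
replacing $\Sigma$ by $\Sigma_\lo$, applying $\cT_t$, and replacing $\bar\Sigma$ by
$M^2$. So, given $Z$, the variable $e_i(y)$ is Gaussian with mean
$e_i(\bar\mu)\ge0$ and variance at most $\zeta^2Ke_i(\bar\mu)$. Put
$u_i=\sqrt{e_i(\bar\mu)/K}$, and let $G$ be a standard normal variable. Then
$e_i(y)^-$ is stochastically dominated by
$K\zeta^2(u_i/\zeta)(G-u_i/\zeta)^+$. Consequently,
\[
\bE\big[e_i(y)^-+(e_i(y)^-)^2\mid Z\big]\le K^2\zeta^2f(u_i/\zeta),
\qquad f(u):=u\,\bE(G-u)^++u^2\,\bE\big[((G-u)^+)^2\big].
\]
We have $f(u)=O(ue^{-u^2/4})$, so $\sum_{k\ge1}f(2^ku)$ is bounded uniformly in
$u\ge0$. There are at most $(K+2)N$ inequalities, and \eqref{eq:repair} gives
\begin{equation}\label{eq:scales}
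\sum_{\zeta=2^{-1},\dots,2^{-n_0}}\zeta^{-2}\,
\bE\big[\|x'-y\|_1+\|x'-y\|^2\big]\le C_1N,
\end{equation}
where $C_1$ depends only on $K$. Choose $\zeta$ whose term is at most $C_1N/n_0$.

\emph{Gain.} The optimality of $I$ gives $\xi\cdot(I-x)\ge-\sigma\|g\|_1$, so
$\bE\,\xi\cdot(\mu-x)\ge-\sigma N$. The pair $(Z,Z^t)$ is exchangeable, so (G1)
and (G3) give
\[
\bE\,\xi\cdot(\bar\mu-\mu)=\bE\big[(\xi(Z^t)-\xi(Z))\cdot\mu(Z)\big]
\ge-\sqrt{2t}\,L_1N=-\sigma N.
\]
Thus $\bE\,\xi\cdot(y-x)\ge-2\sigma N$. Also,
$\bE\|y-x\|^2\ge\zeta^2\bE\tr M^2\ge\zeta^2\beta N/2$. At $z=x'$, the right side
of \eqref{eq:expand} is at least
\[
\xi\cdot(y-x)+\frac\kappa2\|y-x\|^2-2\big(\|x'-y\|_1+\|x'-y\|^2\big).
\]
Taking expectations,
\[
J_\kappa(x')-J_\kappa(x)\ge-2\sigma+\frac{\kappa\beta\zeta^2}4
-\frac{2C_1\zeta^2}{n_0}\ge-2\sigma+\frac{\kappa\beta\zeta^2}8\ge2\sigma.
\]
\end{IEEEproof}

It is essential that the gain $2\sigma$ does not depend on $L$.

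\subsection*{D. Fluctuations in Few Directions}

\begin{lemma}\label{lem:low}
If $\bE\tr\Sigma_\lo<\beta N$, then there is an $L'$-stable rule $x'$, with $L'$
size-free, such that $J_{\alpha_0}(x')\ge J^*-\eta/2$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a smooth certificate of near-integrality.} For $u>0$, let
\[
V_u(y)=\max_{z\in P}\,[y\cdot z+u\psi(z)].
\]
The maximizer $p_u(y)$ is the Euclidean projection of $\one/2+y/(2u)$ onto $P$.
So $p_u$ is $1/(2u)$-Lipschitz, and $\nabla V_u=p_u$. Put
$\Gamma=V_{2\tau}-V_\tau$. Using each of the two maximizers in the other
problem gives
\begin{equation}\label{eq:cert}
\tau\psi(p_\tau(y))\le\Gamma(y)\le\tau N/4.
\end{equation}
Let $\Psi=\Gamma\circ\Xi$, a function on $\bR^{(d+1)N}$. Since
$\|\nabla\Gamma\|_\infty\le1$, \eqref{eq:lip} shows that
\begin{equation}\label{eq:grad}
\|\nabla\Psi\|\le L_1\sqrt N,\qquad
\nabla\Psi\text{ is $L_2$-Lipschitz, where }L_2=L_1+L_1^2/\tau.
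\end{equation}
The first bound does not involve $\tau$.

\emph{Step 2: a change of measure that makes $\Psi$ small.} Given $Z$, let $\Pi$
project onto the eigenvectors of $\Sigma$ with eigenvalue larger than $B$. Its
rank is at most $N/B$. The ball of radius $\sqrt N$ in its range has a
$\sqrt{\beta N}$-net with at most
\[
(1+2/\sqrt\beta)^{N/B}=e^{\delta^2N/2}
\]
points, which we choose measurably in $Z$. Add to $\mu$ the net point nearest
to $\Pi(I-\mu)$, clip the result to $[0,1]^N$, and call it $c$. Given $Z$, the
vector $c$ takes at most $e^{\delta^2N/2}$ values. By orthogonality,
\begin{equation}\label{eq:center}
\bE\|I-c\|^2\le\bE\tr\Sigma_\lo+\beta N\le2\beta N.
\end{equation}

Let $\tilde g=g+\delta(2c-\one)$, and condition on $Z$. The differential
entropies satisfy
\[
\mathsf h(\tilde g)\ge\mathsf h(\tilde g\mid c)=\mathsf h(g\mid c)
\ge\mathsf h(g)-\delta^2N/2.
\]
The expected maximum of $e^{\delta^2N/2}$ centered Gaussians of variance at
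most $N$ is at most $\delta N$. So $\bE\,g\cdot(2c-\one)\le\delta N$, and
$\bE\|\tilde g\|^2\le N+3\delta^2N$. The relative entropy of $\tilde g$ with
respect to $g$ equals
$\mathsf h(g)-\mathsf h(\tilde g)+(\bE\|\tilde g\|^2-N)/2$. Averaging over $Z$,
we find that the law $\tilde\pi$ of $(Z,\tilde g)$ and the standard Gaussian law
$\pi_0$ of $(Z,g)$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\tilde\pi\,\|\,\pi_0)\le2\delta^2N.
\end{equation}

Write $y=\Xi(Z,g)$ and $\tilde y=\Xi(Z,\tilde g)=y+2\tau(2c-\one)$. For $z\in P$,
we have $(2I-\one)\cdot(z-I)=-\|z-I\|_1$, and so
\[
\tilde y\cdot(z-I)+2\tau\psi(z)
=y\cdot(z-I)+2\tau\big[\psi(z)-\|z-I\|_1\big]+4\tau(c-I)\cdot(z-I).
\]
On the right, the first term is nonpositive because $I$ is optimal, and the
second is nonpositive because $I$ is binary. Since
$V_\tau(\tilde y)\ge\tilde y\cdot I$, we obtain $\Gamma(\tilde y)\le4\tau\|c-I\|_1$.
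By \eqref{eq:center}, $\bE_{\tilde\pi}\Psi\le6\tau\sqrt\beta N$.

Now let $\pi$ be the probability measure with density proportional to
$e^{-m\Psi}$ with respect to $\pi_0$. By the Gibbs variational principle, $\pi$
minimizes $m\bE_{\pi'}\Psi+\mathrm{KL}(\pi'\|\pi_0)$ over all laws $\pi'$.
Comparing with $\tilde\pi$, and using \eqref{eq:cert} and \eqref{eq:kl}, gives
\begin{equation}\label{eq:integral}
\bE_\pi\,\psi(p_\tau\circ\Xi)\le\frac{\bE_\pi\Psi}\tau
\le6\sqrt\beta N+\frac{2\delta^2N}{m\tau}=7\sqrt\beta N.
\end{equation}

\emph{Step 3: moving the true input to a sample of $\pi$.} Consider the
Langevin diffusion
\[
dU_t=-\big(U_t+m\nabla\Psi(U_t)\big)\,dt+\sqrt2\,dW_t,\qquad U_0\sim\pi,
\]
where $W$ is a Brownian motion independent of $U_0$. The drift is Lipschitz
and $\pi$ is invariant, so $U_t\sim\pi$ for all $t$. For a fixed $t>0$,
\begin{equation}\label{eq:ou}
U_t=e^{-t}U_0+\sqrt{1-e^{-2t}}\,Y-m\int_0^te^{-(t-u)}\nabla\Psi(U_u)\,du,
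\end{equation}
where $Y=\sqrt{2/(1-e^{-2t})}\int_0^te^{-(t-u)}dW_u$ has law $\pi_0$. By
\eqref{eq:grad}, the last term has norm at most $mL_1\sqrt N\le\sqrt N$. The
measure $\pi$ has a finite second moment because $\Psi$ is bounded. Taking
$L^2$ norms in \eqref{eq:ou} and letting $t\to\infty$ shows that
$(\bE\|U_0\|^2)^{1/2}\le(\sqrt{d+1}+1)\sqrt N$. We can therefore fix a
size-free $t$ such that
\begin{equation}\label{eq:near}
\bE\|U_t-Y\|\le2mL_1\sqrt N.
\end{equation}

By Gaussian regression, $W_u=k(u)Y+W^\circ_u$ for $u\le t$, where $k(u)$ is a
deterministic scalar with $|k(u)|\le\sqrt t$, and the process $W^\circ$ is
independent of $Y$. Thus $\omega=(U_0,W^\circ)$ is independent of $Y$. For fixed
$\omega$, the integral form of the diffusion equation defines $U_t$ as a
function of $Y$. By Gr\"onwall's inequality, this function is Lipschitz with
constant $\sqrt{2t}\,e^{(1+L_2)t}$. Hence, by (G3),
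\[
x'_\omega(Y)=p_\tau(\Xi(U_t))
\]
is an $L'$-stable rule for every $\omega$, with $L'$ size-free. Its input is
$Y=(Z,g)$, and the true weights $w$ are those computed from $Y$.

\emph{Step 4: the score.} Put $y^*=\Xi(U_t)$. By \eqref{eq:lip} and
\eqref{eq:near},
\[
\bE\|y^*-w\|_1\le\bE\|\Xi(U_t)-\Xi(Y)\|_1+\bE\|\Xi(Y)-w\|_1
\le(2mL_1^2+\kappa+\sigma)N\le3\kappa N.
\]
For every $s\in\cS$, the definition of $p_\tau$ gives
$y^*\cdot(s-x'_\omega)\le\tau N/4\le\kappa N$. Therefore
$V(w)-w\cdot x'_\omega\le\kappa N+\|y^*-w\|_1$. Since $U_t\sim\pi$,
\eqref{eq:integral} bounds $\bE\psi(x'_\omega)$. Altogether,
\[
\bE_\omega J_{\alpha_0}(x'_\omega)\ge J^*-4\kappa-7\alpha_0\sqrt\beta=J^*-\eta/2.
\]
Fix a value of $\omega$ whose score is at least the average.
\end{IEEEproof}

\subsection*{E. Proof of Lemma~\ref{lem:add}}

Start from the $1$-smooth rule $x=0$, for which $J_\kappa=0$. As long as the
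hypothesis of Lemma~\ref{lem:spread} holds, apply that lemma and then
Lemma~\ref{lem:loc} with $\alpha=\kappa$ and $\gamma=\sigma$. Each such step
produces a smooth rule and raises $J_\kappa$ by at least $\sigma$. Since
$J_\kappa\le1$, the hypothesis of Lemma~\ref{lem:low} holds after at most
$1/\sigma$ steps. Apply that lemma, and then Lemma~\ref{lem:loc} with
$\alpha=\alpha_0$ and $\gamma=\eta/4$. We obtain an $L$-smooth rule $x$ with
\[
J_{\alpha_0}(x)\ge J^*-3\eta/4.
\]
At every step, the new value of $L$ depends only on the old one, on $K$ and on
$\eta$. So the final $L$ is bounded in terms of $K$ and $\eta$.

Let $\tilde s$ be a binary vector nearest to $x$, and put $s=R(\tilde s)\in\cS$.
Then $s_l$ depends only on the Gaussians in $\cN_{L+1}(l)$, and
\[
\|s-x\|_1\le C_0\|\tilde s-x\|_1\le2C_0\psi(x)=\alpha_0\psi(x).
\]
So $\bE[w\cdot s]\ge NJ_{\alpha_0}(x)$. Returning to the original weights changes
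each of $\bE[w\cdot s]$ and $\bE V(w)$ by at most $\eta N/8$. The total loss is at
most $\eta N$.

Finally, link $l$ can generate $Z_l$ from its conditional law given the
original weight $w_l$, using an independent seed. The schedule is feasible
for all values of the seeds. Fixing them at a value that is at least as
good as the average proves Lemma~\ref{lem:add}.

\subsection*{F. Arbitrary Weights}

Let $\bar w_l=\bE w_l$ and $\overline W=\sum_l\bar w_l$. Links with $\bar w_l=0$ can
be ignored. The links can be split into $K^2$ classes, none of which contains
two neighbors. Each class is a feasible schedule, so
$\bE V(w)\ge\overline W/K^2$. Put $Q=3K^4/\epsilon$. Call link $l$ \emph{heavy} if
$w_l>Q\bar w_l$, which has probability at most $1/Q$. Let $w'_l=0$ if $l$ is heavy,
and $w'_l=w_l$ otherwise.

Cut the real line at the points $u+Q\mathbb Z$, and group the links into
\emph{bands} according to the interval that contains $\log\bar w_l$. Whenever
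two neighbors lie in different bands, discard the one with the smaller mean.
For $u$ uniform on $[0,Q)$, neighbors with $\bar w_k\le\bar w_l$ are separated
with probability at most $\log(\bar w_l/\bar w_k)/Q$. Moreover,
$\bar w_k\log(\bar w_l/\bar w_k)\le\bar w_l$. So we can fix $u$ such that the
discarded links have total mean at most $K^2\overline W/Q$.

The remaining links of a band form a $K$-integral network, because their
polytope is a face of $P$. If their means lie in $[v,e^Qv)$, then
$w'_l\le Qe^Qv$. Rescale, and apply Lemma~\ref{lem:add} to each band with
$\eta=e^{-Q}/Q^2$. The loss is at most $v/Q\le\bar w_l/Q$ per link. No
constraint contains remaining links from two bands. So the union $s'$ of these
schedules is feasible, and
\[
\bE[w'\cdot s']\ge\bE V(w')-(K^2+1)\overline W/Q.
\]

Let link $l$ transmit if it has no heavy neighbor and either it is heavy or
$s'_l=1$. This schedule $s$ is feasible. Indeed, a constraint that contains a
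transmitting heavy link contains no other transmitting link, and the other
constraints hold because $s'$ is feasible. The event that $l$ has a heavy
neighbor has probability at most $K^2/Q$ and is independent of $w_l$. Since
$V(w)\le V(w')+\|w-w'\|_1$, we conclude that
\[
\bE[w\cdot s]\ge\bE[w'\cdot s']+\bE\|w-w'\|_1-\frac{K^2\overline W}Q
\ge\bE V(w)-\frac{3K^2\overline W}Q\ge(1-\epsilon)\,\bE V(w).
\]
The radius of $s$ depends only on $K$ and $\epsilon$. This proves
Theorem~\ref{thm:weight}. \hfill$\blacksquare$

\end{document}
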